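# A Short Proof of the Failure Bound for $\ell_1$-norm Randomized Partition Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha bounded the probability that a randomized partition tree with Cauchy projections misses the $\ell_1$ nearest neighbor of a query. His argument passes through the density of a ratio of Cauchy variables and a numerical study of its integrals. In this paper, we give a short and complete proof that needs neither. Its main step is a union bound over two events, each involving a single Cauchy variable. We obtain the theorem with its original constants, and show that its logarithmic factor can be removed. The guarantee for data drawn from a doubling measure improves accordingly.

*Keywords:* Nearest Neighbor Search, Randomized Partition Tree, Cauchy Distribution.

## 1 Introduction

In nearest neighbor search, $n$ data points are stored so that the one closest to a query can be found without examining them all. A randomized partition (RP) tree does this by cutting the data recursively with random hyperplanes and searching only the leaf that the query reaches. For the $\ell_2$ norm, Dasgupta and Sinha [1] bounded the failure probability of this search by means of a potential function of the distances from the query. Sinha [5] gave the corresponding bound for the $\ell_1$ norm, with Cauchy projection directions. That bound, Theorem 3.4 of [5], is our subject, and we know of no later proof of it. The approach of Wang and Dasgupta [6] first embeds the data in Euclidean space, and so concerns a different data structure.

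The difficult step in [5] is to bound the probability that a far point is projected between the query and its nearest neighbor. There, one point is placed on a coordinate axis, the probability is written as an integral of $\ln(u^2)/(\pi^2(u^2-1))$, and a bound is read from plots. This leaves two gaps. The plots do not prove the inequality, and the reduction to a coordinate axis relies on a rotation invariance that Cauchy vectors lack. The joint law of two Cauchy projections is indeed awkward to handle, as the study of their signs in [4] illustrates.

We show that the joint law is not needed. It is enough to ask whether the far point has an unusually small projection or the near point an unusually large one. This is a standard device, used for example by Krishnapur and Sarkar [3, Section 4] to compare two linear forms in light-tailed variables. It gives the constant $4/\pi$ where [5] asserts $4/5$. We more than recover this loss by summing over the data point through which the cut passes. That sum replaces the Markov inequality and tail integration of [1, 5], which cost a logarithm. The potential function and the plan of adding failure probabilities along a path are taken from [1, 5], but no result of those papers is assumed.

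Section 2 describes the data structure, section 3 contains the proofs, and section 4 concludes.

## 2 Random projection trees with Cauchy directions

We first recall two facts about the Cauchy distribution and then specify the tree of [5].

### 2.1 The Cauchy distribution

A standard Cauchy variable $Z$ has density $1/(\pi(1+z^2))$. Hence, for every $t>0$,

$$\Pr(|Z|\le t)=\Pr(|Z|\ge 1/t)=\frac{2}{\pi}\arctan t\le\frac{2t}{\pi}. \tag{1}$$

Throughout, $U\in\mathbb R^d$ has independent standard Cauchy coordinates. The Cauchy distribution is 1-stable (see [2]): for every $x\in\mathbb R^d$, the projection $U^\top x$ is distributed as $\|x\|_1Z$. Indeed, both have characteristic function $e^{-|t|\|x\|_1}$.

### 2.2 The tree

The input is a set of $n$ distinct points $x_1,\dots,x_n\in\mathbb R^d$ and a leaf size $n_0$ with $1\le n_0\le n$. The tree is built by applying Algorithm 1 to this set, with all random choices independent.

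**Algorithm 1** MakeTree($S$)

1. If $m=|S|\le n_0$, return a leaf containing $S$.
2. Draw $U$, and draw $\gamma$ uniformly from $[1/4,3/4]$.
3. Let the *pivot* $z\in S$ be the $\gamma$-fractile point, that is, the point with the $\lceil\gamma m\rceil$-th smallest projection onto $U$.
4. Send $x$ to the left child if $U^\top x\le U^\top z$, and to the right child otherwise. Recurse on both children.

The projections in step 3 are almost surely distinct. A query $q$ descends by the same rules and is answered by the closest data point, in $\ell_1$ distance, in the leaf it reaches.

Let $x_{(1)},\dots,x_{(n)}$ be the data in order of increasing $\ell_1$ distance from $q$, and put $r_j=\|q-x_{(j)}\|_1$. Ties are broken by a fixed rule, which is also used in the leaves. The search *fails* if it does not return $x_{(1)}$. This happens exactly when some split on the path of $q$ separates $q$ from $x_{(1)}$. It cannot happen if $q=x_{(1)}$, so we assume $r_1>0$.

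## 3 Analysis of the failure probability

We treat in turn a pair of vectors, a single split, and the whole tree.

### 3.1 How often does a long vector have a shorter projection than a short one?

**Proposition 3.1.** *For any nonzero $x,y\in\mathbb R^d$,*

$$\Pr\big(|U^\top y|\le|U^\top x|\big)\le\frac4\pi\sqrt{\|x\|_1/\|y\|_1}.$$

*Proof.* Put $t=\sqrt{\|x\|_1/\|y\|_1}$. The variables $X=U^\top x/\|x\|_1$ and $Y=U^\top y/\|y\|_1$ are standard Cauchy, though possibly dependent. The event is $|Y|\le t^2|X|$, and it forces $|Y|\le t$ or $|X|\ge1/t$. By (1), each of these has probability at most $2t/\pi$. $\square$

### 3.2 Potential function and the main theorem

For real $s\in[1,n]$, define the potential function

$$\tilde\Phi_s=\frac1s\sum_{1\le j\le s}\sqrt{r_1/r_j}\ \in(0,1].$$

For integer $s$, this is the function that appears in Theorem 3.4 of [5].

Call the split of a set of $m$ points *bad* if it separates $q$ from $x_{(1)}$ or creates a child with more than $3m/4$ points. The second possibility arises only from rounding.

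**Lemma 3.2.** *Let $S$ be a set of $m$ data points that includes $x_{(1)}$. A split of $S$ is bad with probability at most $\frac8\pi\tilde\Phi_m$.*

*Proof.* Given $U$, each $z\in S$ is the pivot with probability at most $2/m$, since this confines $\gamma$ to an interval of length $1/m$. The cut through $z$ separates $q$ from $x_{(1)}$ only if $U^\top z$ lies between their projections, and then

$$|U^\top(z-q)|\le|U^\top(x_{(1)}-q)|.$$

If $z$ is the $j$-th closest point of $S$ to $q$, then $\|z-q\|_1\ge r_j$. By Proposition 3.1, the displayed event then has probability at most $\frac4\pi\sqrt{r_1/r_j}$. For $z=x_{(1)}$, separation means $U^\top(q-x_{(1)})>0$, which has probability $1/2$.

The right child never has more than $3m/4$ points. The left child does only if $\lfloor3m/4\rfloor<\gamma m\le3m/4$, which has probability at most $\frac2m\cdot\frac34$. Since $\frac34+\frac12<\frac4\pi$,

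$$\Pr(\text{bad})\le\frac2m\Big(\frac34+\frac12+\frac4\pi\sum_{j=2}^m\sqrt{r_1/r_j}\Big)\le\frac8\pi\tilde\Phi_m.\qquad\square$$

The main theorem follows by adding these bounds. Its right-hand side is the bound of [5, Theorem 3.4].

**Theorem 3.3.** *Let $\beta=3/4$ and $l=\log_{1/\beta}(n/n_0)$. For every data set and every query, over the randomness of the tree,*

$$\Pr(\text{the search fails})\ \le\ \min\Big(1,\ 4\sum_{0\le i\le l}\tilde\Phi_{\beta^in}\Big)\ \le\ \frac85\sum_{0\le i\le l}\tilde\Phi_{\beta^in}\ln\frac{5e}{4\tilde\Phi_{\beta^in}}.$$

*Proof.* Let $P_i$ be the largest failure probability of MakeTree($S$) over subsets $S$ of the data with $x_{(1)}\in S$ and $|S|\le\beta^in$, taken to be $0$ if there are none. For $i>l$, every such $S$ is a leaf, so $P_i=0$.

Now let $0\le i\le l$, put $s=\beta^in$, and consider such a set $S$, of size $m\le s$. If $S$ is a leaf or $m\le\beta s$, its failure probability is at most $P_{i+1}$. Otherwise, by Lemma 3.2, its split is bad with probability at most

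$$\frac8\pi\tilde\Phi_m\le\frac8\pi\cdot\frac sm\,\tilde\Phi_s\le\frac8\pi\cdot\frac43\,\tilde\Phi_s\le4\tilde\Phi_s. \tag{2}$$

If the split is not bad, then $q$ and $x_{(1)}$ enter the same child, which has at most $\beta s$ points and is processed with fresh randomness. Therefore $P_i\le4\tilde\Phi_{\beta^in}+P_{i+1}$. Summing over $i$ bounds $P_0$ and gives the first inequality.

For the second, it suffices to check that $g(\phi)=\frac85\phi\ln\frac{5e}{4\phi}$ is at least $\min(1,4\phi)$ on $(0,1]$. If $\phi\le1/4$, then $g(\phi)\ge\frac85\phi\ln(5e)\ge4\phi$, because $\ln5>3/2$. If $\phi\ge1/4$, then $g(\phi)\ge g(1/4)\ge1$, because $g'(\phi)=\frac85\ln\frac5{4\phi}>0$ on $(0,1]$. $\square$

*Remark.* The theorem does not depend on how a fractional index $s=\beta^in$ is read. Rounding $s$ down only increases $\tilde\Phi_s$. If $s$ is rounded up, the factor $4/3$ in (2) becomes $\lceil4m/3\rceil/m\le3/2$, as $m\ge2$, and $12/\pi$ is still less than $4$. If discretization is ignored altogether, as in [1], the terms $\frac34+\frac12$ in Lemma 3.2 disappear, and the same proof allows the term $j=1$ to be dropped from the potential.

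### 3.3 Data from a doubling measure

The proof of the main theorem is complete. We add its application to data of low intrinsic dimension, whose proof is omitted in [5]. Let $B(q,r)$ be the closed $\ell_1$ ball of radius $r$ about $q$. As in [5], a doubling measure $\mu$ of dimension $d_0$ satisfies, at each admissible query $q$,

$$\mu(B(q,\alpha r))\le\alpha^{d_0}\mu(B(q,r))\quad\text{for all }r>0,\ \alpha\ge1. \tag{3}$$

The argument below is an order-statistics version of the ball-counting proof of [1, Theorem 8].

**Theorem 3.4.** *Let $\mu$ be a probability measure without atoms that satisfies (3) with $d_0\ge2$, and let $0<\delta<1/2$. Draw $x_1,\dots,x_n$ independently from $\mu$. With probability at least $1-3\delta$ over the data,*

$$\Pr(\text{the search fails})\le64\,d_0\Big(\frac2{n_0}\ln\frac1\delta\Big)^{1/(2d_0)}.$$

*Proof.* Put $L=\ln(1/\delta)$ and $a=1/(2d_0)\le1/4$. The function $F(r)=\mu(B(q,r))$ is continuous by (3), and $F(0)=0$. So the values $W_j=F(r_j)$ are the order statistics of $n$ independent uniform variables on $[0,1]$. Hence

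$$\Pr\Big(W_1>\frac Ln\Big)\le e^{-L}=\delta,\qquad\Pr\Big(W_j\le\frac j{e^2n}\Big)\le\binom nj\Big(\frac j{e^2n}\Big)^j\le e^{-j}.$$

Since $\sum_{j\ge L}e^{-j}\le2\delta$, with probability at least $1-3\delta$ we have $W_1/W_j\le e^2L/j$ for all $j\ge L$. For $j<L$ this inequality is trivial.

By (3), $\sqrt{r_1/r_j}\le(W_1/W_j)^a$. Also $\sum_{1\le j\le s}j^{-a}\le s^{1-a}/(1-a)$. On the event above, for all $s\in[1,n]$,

$$\tilde\Phi_s\le\frac43\Big(\frac{e^2L}s\Big)^a\le2\Big(\frac{2L}s\Big)^a.$$

Finally, $\beta^a\le1-a/4$ gives

$$\sum_{0\le i\le l}(\beta^in)^{-a}\le\frac{n_0^{-a}}{1-\beta^a}\le8d_0\,n_0^{-a}.$$

The first inequality of Theorem 3.3 completes the proof. $\square$

Compared with Theorem 3.6 of [5], the factor $d_0+\ln n_0$ has become $d_0$, and no lower bound on $n_0$ is required.

## 4 Conclusion

We have derived the failure bound for $\ell_1$-norm randomized partition trees from 1-stability, the inequality $\arctan t\le t$, and union bounds. The proof covers every data set and query, accounts for rounding, and gives a bound that is linear in the potential function. We have not proved the constant $4/5$ in the three-point estimate of [5, Proposition 3.1], and the main theorem does not need it.
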